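# Why Are Perturbation-Robust Data Sets Easy to Cluster? – A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ackerman and Ben-David proved that, for any center-based loss function, a data set with good center perturbation clusterability can be clustered near-optimally in polynomial time. Their proof approximates the optimal centers by averages of data points, using a theorem of Maurey.

We prove their theorem, under their definitions, without approximating anything. The proof takes one paragraph and uses no outside result. It needs clusterability only at perturbation radius zero, works in every metric space, and lowers the running time from $O(kmn^{\ell k+1})$ to $O(kmn^{k+1})$.

We also treat the variant in which centers range over the convex hull of the data, as they do for $k$-means. This costs one classical inequality, which we prove in full.

## 1. INTRODUCTION

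Finding an optimal clustering is hard in general, but one may hope that it becomes easy when the data has a clear cluster structure. The main theorem of Ackerman and Ben-David [1, Theorem 1] is a result of this kind. Suppose that moving the optimal centers of an $n$-point set $X\subseteq\mathbf R^m$ by at most $rad(X)/\sqrt\ell$ increases the loss by a factor of at most $1+\delta$. Then, for fixed $k$ and $\ell$, a clustering within that factor of the best $k$-clustering can be found in polynomial time.

Our proof rests on two observations. First, the centers defined in [1] belong to their own clusters, so they can be guessed exactly. Second, once they are guessed, the only remaining freedom is how to break ties. Every way of breaking them is a perturbation of size zero, and the hypothesis therefore controls its loss.

The original argument also applies to a wider notion of center than the one defined in [1], and the wider notion is needed for $k$-means. So that nothing is lost, we prove that variant too, with the original constants and running time. Our claim of a simpler proof concerns the theorem as stated in [1]. For the variant, the extra step is a short form of a known greedy argument, and we claim no new idea there.

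We first recall the definitions and the earlier work. We then prove the theorem and the variant, and end by showing why the variant requires a larger search.

## 2. FRAMEWORK AND DEFINITIONS

The definitions in this section are those of [1, Sections 2 and 4]. Let $X\subseteq\mathbf R^m$ have $n\ge k$ points, and let $rad(X)$ be the radius of the smallest ball containing it. A *$k$-clustering* partitions $X$ into $k$ non-empty sets. For a loss function $\mathcal L$, the least loss of a $k$-clustering is $OPT_{\mathcal L,k}(X)$, and a $k$-clustering attaining it is *optimal*.

**DEFINITION 1 (CENTERS).** *Points $c_1\in X_1,\dots,c_k\in X_k$ are centers of the clustering $\{X_1,\dots,X_k\}$ if $\|x-c_i\|\le\|x-c_j\|$ for all $i,j$ and all $x\in X_i$. A clustering that has centers is center-based.*

**DEFINITION 2 ($\epsilon$-CLOSE).** *Two center-based clusterings are $\epsilon$-close if they have centers $c_1,\dots,c_k$ and $c'_1,\dots,c'_k$, respectively, with $\|c_i-c'_i\|\le\epsilon$ for every $i$.*

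**DEFINITION 3 (CENTER PERTURBATION CLUSTERABILITY).** *For $\epsilon,\delta\ge0$, the set $X$ is $(\epsilon,\delta)$-CP clusterable for $k$ if all clusterings that are $\epsilon$-close to an optimal $k$-clustering have loss at most $(1+\delta)OPT_{\mathcal L,k}(X)$.*

A clustering is *induced* by points $c_1,\dots,c_k$ if it is obtained by assigning each $x\in X$ to a nearest $c_i$ and discarding empty classes. Our algorithms break ties by any fixed rule.

Since $\mathcal L$ is arbitrary, we count its evaluations separately from other operations. Polynomial running time presupposes, here as in [1], that $\mathcal L$ can be evaluated in polynomial time.

## 3. PREVIOUS WORK

The proof in [1] adapts an algorithm of Ben-David, Eiron and Simon [4]. It searches over all $k$-tuples of averages of $\ell$ data points. Its correctness relies on Maurey's theorem [7], by which these averages come within $rad(X)/\sqrt\ell$ of every point in the convex hull of $X$.

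Maurey's theorem is usually proved by random sampling and a variance computation. There are also greedy proofs, such as those of Jones [5] and Barron [2]; see [6] and [8] for further proofs, history and recent refinements. Substituting any of these into [1] retains the approximation step. Our proof of Theorem 1 removes it.

Exhaustive search over centers taken from the data is folklore. Ben-David [3, Section 5.1] notes that it solves problems whose clusters are determined by such centers. For an arbitrary loss, however, the search alone guarantees nothing, because centers need not determine the clusters. On the vertices of a regular simplex, for instance, every partition is center-based. What we add is the observation that clusterability at radius zero closes this gap.

## 4. CLUSTERING OF WELL-CLUSTERABLE DATA

### 4.1 Centers in the data set

Theorem 1 of [1] is the case $\epsilon=rad(X)/\sqrt\ell$ of the following statement.

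**THEOREM 1.** *Let $k\ge2$, and let $\mathcal L$ be a loss function whose optimal clusterings are center-based. There is an algorithm that, given a set $X\subseteq\mathbf R^m$ of $n$ points that is $(\epsilon,\delta)$-CP clusterable for $k$ for some $\epsilon,\delta\ge0$, returns a $k$-clustering $C$ with*

$$\mathcal L(C)\le(1+\delta)OPT_{\mathcal L,k}(X).$$

*It uses $\binom nk$ evaluations of $\mathcal L$ and $O(kmn^{k+1})$ other operations.*

**ALGORITHM 1.** *Searching over centers in the data*

*INPUT: A data set $X$ and an integer $k$.*

*OUTPUT: A $k$-clustering of $X$.*

1. For each $k$-element subset $S\subseteq X$, compute a clustering $C_S$ induced by $S$.
2. Return a $C_S$ of least loss.

*Proof of Theorem 1*

**PROOF.** Each point of $S$ is its own unique nearest point in $S$, so $C_S$ is a $k$-clustering with centers $S$. Now let $S$ be a set of centers of an optimal $k$-clustering $C^*$. By Definition 1, it consists of $k$ distinct points of $X$, so the algorithm examines it. The clusterings $C_S$ and $C^*$ share the centers $S$, and hence are $\epsilon$-close. By Definition 3, $\mathcal L(C_S)\le(1+\delta)OPT_{\mathcal L,k}(X)$, and the loss of the output is no larger. Finally, each of the $\binom nk$ subsets takes $O(kmn)$ operations and one evaluation of $\mathcal L$. $\square$

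The algorithm does not need to know $\epsilon$, $\delta$ or $\ell$. The only geometric fact used is that a point is strictly closer to itself than to any other point. The result therefore holds in every metric space, with $m$ replaced by the cost of computing a distance.

### 4.2 Centers in the convex hull

An optimal $k$-means clustering is induced by the centers of mass of its clusters, and these need not be data points. The proof in [1] likewise treats averages of data points as centers. Both call for a wider reading of Definition 1, in which the centers of a clustering are points of the convex hull $conv(X)$ that induce it. The following hypothesis covers that reading.

**DEFINITION 4 (STABLE CENTERS).** *Points $c_1,\dots,c_k\in conv(X)$ are $(\epsilon,\delta)$-stable if every clustering induced by points $c'_1,\dots,c'_k\in conv(X)$ with $\|c_i-c'_i\|\le\epsilon$ for all $i$ has loss at most $(1+\delta)OPT_{\mathcal L,k}(X)$.*

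If $X$ is $(\epsilon,\delta)$-CP clusterable in the wider reading, then the centers of an optimal clustering are $(\epsilon,\delta)$-stable by definition.

**THEOREM 2.** *Let $k\ge2$ and $\ell\ge1$ be integers. There is an algorithm that, given a set $X\subseteq\mathbf R^m$ of $n$ points that has $(rad(X)/\sqrt\ell,\delta)$-stable centers, returns a clustering with at most $k$ clusters and loss at most $(1+\delta)OPT_{\mathcal L,k}(X)$. It uses at most $n^{\ell k}$ evaluations of $\mathcal L$ and $O(kmn^{\ell k+1})$ other operations.*

The algorithm is that of [1]. To analyze it, we repeatedly round a center to a data point and carry the error forward. This is the greedy idea of [5, 2], in the equal-weight form familiar from herding [9].

**PROOF.** Let $A$ be the set of averages of $\ell$ points of $X$, with repetition allowed. Compute a clustering induced by each tuple in $A^k$, and return one of least loss. Since $|A|\le n^\ell$, the running time is as claimed. Put $R=rad(X)$. By stability, it suffices to show that every $c\in conv(X)$ is within $R/\sqrt\ell$ of a point of $A$.

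Choose the origin so that $\|x\|\le R$ for all $x\in X$. Let $e$ be any vector, and put $z=e+c$. As $c$ is a convex combination of points of $X$, some $x\in X$ has $\langle z,x\rangle\ge\langle z,c\rangle$. For this $x$,

$$\|e+c-x\|^2\le\|z\|^2-2\langle z,c\rangle+R^2\le\|z-c\|^2+R^2=\|e\|^2+R^2.$$

Start from $e=0$ and replace $e$ by $e+c-x$ in this way $\ell$ times. The chosen points satisfy $\|\ell c-(x_1+\dots+x_\ell)\|^2\le\ell R^2$. Dividing by $\ell^2$ completes the proof. $\square$

## 5. COMPARISON OF THE TWO NOTIONS OF CENTER

The exponent in Theorem 1 does not depend on the perturbation radius. We show that no such bound is possible under the hypothesis of Theorem 2. This fact is not used in the proofs above.

**THEOREM 3.** *Let $k=2$, $\delta\ge0$, $\ell=36s^2$ and $n>2s$, where $s$ is a positive integer. A deterministic algorithm that accesses $\mathcal L$ only through evaluations, and meets the loss guarantee of Theorem 2, needs at least $\binom ns-1$ evaluations in the worst case.*

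**PROOF.** Let $X$ be the standard basis of $\mathbf R^n$, so that $rad(X)/\sqrt\ell\le1/(6s)$. For each $s$-element set $T\subseteq X$, let $\mathcal L_T$ equal $1$ on $\{T,X\setminus T\}$ and $2+\delta$ on all other clusterings. Then $\{T,X\setminus T\}$ is the only acceptable output for $\mathcal L_T$. These outputs are distinct, since $n>2s$.

Let $a$ and $b$ be the centers of mass of $T$ and $X\setminus T$. For $x\in T$, we have $\|x-a\|=\sqrt{1-1/s}$ and $\|x-b\|>1$. For $x\notin T$, we have $\|x-b\|<1$ and $\|x-a\|=\sqrt{1+1/s}$. In both cases, $x$ is closer to its own center by more than $1/(3s)$. Moving each center by at most $1/(6s)$ thus leaves the induced clustering unchanged, so the hypothesis of Theorem 2 holds for every $\mathcal L_T$.

Now answer $2+\delta$ to every evaluation. After fewer than $\binom ns-1$ evaluations, at least two sets $T$ are consistent with all the answers, and the output is wrong for one of them. $\square$

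## 6. CONCLUSIONS

As stated, the center perturbation theorem of Ackerman and Ben-David follows from the fact that two clusterings with the same centers are $0$-close. Neither convexity nor the size of the perturbation plays a role. Both enter only when centers may lie outside the data set. In that setting one inequality suffices, and the exponent must grow with $\ell$. It would be interesting to determine its exact dependence on $k$ and $\ell$.
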